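# Two Robots That Cannot Stop Can Learn Unlabeled Strongly Connected Graphs, up to Observational Equivalence, Given a Size Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time algorithms for learning an arbitrary directed graph with indistinguishable nodes depend on something that stands still, such as a resting robot or a pebble. We show that nothing needs to stand still. Two robots start together in a strongly connected graph of outdegree $d$ and know an upper bound $N$ on its size $n$. Both must cross an edge at every step, and they sense only whether they are at the same node. With probability $1-\delta$, in time polynomial in $N$, $d$ and $1/\delta$, they traverse every edge and construct a map that no team of such robots could distinguish from the graph. The map is an exact copy if the graph has a synchronizing path or one recognizable landmark.

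The robots separate without knowing how to find each other. This is safe because two random walks on any $n$-node graph that part at a random one of $T$ times meet again by time $T$ with probability at least $1-\sqrt{n/T}$.

We also show that one robot cannot do the same job with any number of pebbles that drift along a fixed label. Finally, $\Theta(\log\log N)$ robots are necessary and sufficient to visit every node in time polynomial in the true size $n$.

## 1 Introduction

Two boats set out together to chart a maze of channels in thick fog. Each crew can choose a branch at every fork, but the forks all look alike. The current is too strong for a boat to turn back or hold its position, and a buoy would be swept away. If the boats keep together, they learn nothing. If they part, they may never see each other again.

We model the maze as a strongly connected directed graph $G$ with $n$ nodes, whose outgoing edges are labeled $0,\dots,d-1$ at each node. Bender and Slonim [BS95] proved that two robots can learn such a graph in polynomial time if they are allowed to rest. Bender, Fernández, Ron, Sahai and Vadhan [BF+02] proved that one robot and one pebble suffice, given a bound on $n$. In both algorithms a robot recognizes a node because something has stayed there.

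In many environments nothing can stay anywhere. The nodes may be the states of a machine that cannot be paused, with two copies running side by side. They may also be pairs of a place and a phase in a periodically changing network, so that even resting leads to a different node. We therefore require both robots to cross an edge at every step, and we give them no markers.

In this model even the first observation is dangerous. To obtain any information the robots must take different edges, and those edges may lead into two regions from which a lone robot needs exponential time to escape. Neither robot can repair the damage by following the other. Nevertheless, we prove the following.

**Main result (Theorem 13).** *Two robots that start together, cannot stop, and know a bound $N\ge n$ can, with probability $1-\delta$ and in time polynomial in $N$, $d$ and $1/\delta$, traverse every edge of any strongly connected graph $G$. They also output an observationally equivalent graph with at most $n$ nodes, together with their position in it.*

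Observational equivalence, defined in Section 2, is all that any team of such robots can determine. In particular, robots cannot detect a drift that carries all of them around a symmetric graph. If some path leads all nodes to one node, or if one node is recognizable, the output is isomorphic to $G$. The size bound is also unavoidable. The robots need no radio, since they talk only when they meet. The degree of our polynomial is large, and we make no claim of practicality.

Section 6 gives two further results on the value of a team. First, suppose that a dropped pebble is carried along the edges labeled 0. Then one robot cannot learn with any number of pebbles, even when it knows $n$. Bender and Slonim conjectured a separation between two robots and a constant number of stationary pebbles when $n$ is known, and [BF+02] refuted it. A separation does hold when nothing can stand still. Second, if $N$ is a loose bound and all nodes must be visited in time polynomial in $n$, then $\Theta(\log\log N)$ robots are necessary and sufficient.

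### 1.1 Related Work

A single learner cannot infer an arbitrary finite automaton in polynomial time from experiments alone [Ang81]. Rivest and Schapire [RS93] use homing sequences to learn without a reset, with a teacher who supplies counterexamples. Ron and Rubinfeld [RR95] dispense with the teacher when the cover time is small. Bender and Slonim [BS95] dispense with it by adding a second robot. Their *lead-lag* strategy sends both robots along one path at different speeds. It needs no size bound and takes $O(d^2n^5)$ steps. Our Section 4.1 adapts the refinement of homing sequences in [RS93, BS95].

The one-pebble algorithm of [BF+02] repeats a path until the robot is on a cycle, where it can safely leave its pebble. That paper also shows that $\Theta(\log\log n)$ pebbles are necessary and sufficient without a size bound. Theorem 16 is an analogue of that result and uses the same repeated squaring of guesses. Flocchini, Mans and Santoro [FMS09] study the exploration of periodically varying graphs by an agent that rides identifiable carriers.

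Building a set of exploring paths one layer at a time is a familiar method in reinforcement learning with resets [DK+19, EM+22]. Levine, Stone and Zhang [LSZ25] learn deterministic latent dynamics without a reset by repeating paths. In these models an observation determines the hidden state, so states visited at different times can be compared. Our robots cannot make such comparisons.

One way to separate safely would be to follow two different paths of equal length that end at the same node in every $N$-node graph. Such a pair is an identity of the full transformation semigroup. Determining the shortest one is the separating words problem [GK86, BK+17]. Despite recent progress [Sep26a, Sep26b], we know of no identity of polynomial length. Our robots do not need one, because they can randomize and can react to a meeting whenever it occurs.

We borrow two tools. The decomposition of a pair of walks by their last collision is used by Hutchcroft and Peres [HP15] for infinite reversible random graphs. Lemma 7 derives from it a finite bound that needs neither reversibility nor mixing. The determinant argument in Lemma 10 is of the kind used for barycentric spanners [AK08] and linear bandits [APS11].

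### 1.2 Strategy of the Learning Algorithm

Bender and Slonim argue that the robots should never be without a known way to rejoin each other. We replace that guarantee by a probabilistic one. The robots take a long random walk together, made of paths drawn from a list. At a random time they begin to draw independently from the same list. Whatever the list and the graph, they are very likely to meet again.

Each such excursion compares two paths from one unknown node. The robots cannot return to that node for a second comparison, so they learn only how often two paths collide on average. These averages form a Gram matrix. If a path leads from a frequently visited node to a place that no listed path reaches from that node, its vector is far from the span of the listed vectors. The robots can detect this and add the path to the list.

Adding a path changes the walk and may change entirely which nodes are visited often. We therefore measure progress by a determinant that does not depend on the walk. When no path can be added, the list is a *route table*: from every node, it reaches everything that paths of its length can reach. With a route table the robots can reunite quickly after any experiment, and they can simulate a reset. We present these steps in reverse order.

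## 2 Preliminaries

Let $G=(V,E)$ be strongly connected, with $n$ nodes and one outgoing edge at each node for each label in $\Sigma=\{0,\dots,d-1\}$. Loops and parallel edges are allowed. Each node $x$ has a color $\mathrm{col}(x)$. In an unlabeled graph all colors are equal; we allow colors in order to include landmarks and automata with outputs.

A *path* is a word over $\Sigma$, and $\Lambda$ is the empty path. We write $xu$ for the node reached from $x$ along $u$, and $xL=\{xu:u\in L\}$.

We call the robots Castor and Pollux. They start at the same node and know $d$, a bound $N\ge\max(n,2)$, and a failure probability $\delta\in(0,1)$. In each step, each robot crosses an edge of its choice. It then sees the color of its node and whether the other robot is there. Robots at the same node may exchange messages. Larger teams are defined in the same way.

**Definition.** Nodes $x$ and $x'$, possibly in different graphs, are *observationally equivalent*, written $x\approx x'$, if for all paths $u,v$ of equal length,
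$$\mathrm{col}(xu)=\mathrm{col}(x'u)\qquad\text{and}\qquad xu=xv\iff x'u=x'v .$$

**Lemma 1** *If $x\approx x'$, then any team running any algorithm has the same distribution of observations when it starts together at $x$ as when it starts together at $x'$.*

**Proof:** Fix the random choices. If the two runs have given the same observations so far, the robots choose the same next labels in both. All robots have then followed paths of equal length, so the next observations agree as well. □

For example, let the nodes be the integers modulo $n\ge3$, all of one color. In one graph the two labels add 0 and 1, and in another they add 1 and 2. These graphs are not isomorphic, but their nodes are equivalent.

**Definition.** The robots *learn* $G$ if they finish together at a node $x$ and output a strongly connected graph *map*, with at most $n$ nodes, and a node $x'$ of *map* with $x'\approx x$. We call $G$ *rigid* if for all nodes $y\approx y'$ of $G$ there is a path $w$ with $yw=y'w$.

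A graph is rigid if it has a *synchronizing* path, one that leads all nodes to the same node. It is also rigid if some node has a unique color, since we can let $w$ lead from $y$ to that node.

Let $p\le n$ be the greatest common divisor of the cycle lengths of $G$. We use two standard facts. First, $V$ splits into nonempty *classes* $V_i$, indexed modulo $p$, such that every edge from $V_i$ enters $V_{i+1}$. Second, every sufficiently large multiple of $p$ is the length of a closed walk at any given node. Since the robots have always taken equally many steps, they are always in the same class.

The next lemma is a weak form of Wielandt's bound [Wie50].

**Lemma 2** *If $x\in V_i$ and $t\ge n^2$, then $x\Sigma^t=V_{i+t}$.*

**Proof:** The node $x$ lies on a cycle of some length $k\le n$, so the sets $x\Sigma^{jk}$ increase with $j$. Once two consecutive sets agree, all later ones do. Hence they are constant from $j=n-1$ on. Their union is $V_i$, because a walk from $x$ to a node of $V_i$ can be preceded by a closed walk that makes its length a multiple of $k$. Thus $x\Sigma^{(n-1)k}=V_i$. Every node has an incoming edge, so $V_j\Sigma=V_{j+1}$ for all $j$, and the claim follows. □

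**Lemma 3** *If two nodes $y,y'$ of $G$ satisfy the conditions for equivalence on all paths of length at most $n^2$, then $y\approx y'$.*

**Proof:** Consider the machine with states $V\times V$ and inputs $\Sigma\times\Sigma$ whose output gives the two colors and says whether the two nodes are equal. Then $y\approx y'$ exactly when the states $(y,y)$ and $(y',y')$ give the same outputs on all inputs. In a machine with $m$ states, two states that can be distinguished are distinguished by an input of length less than $m$ [Moo56]. □

Each procedure below gives up if it cannot carry out an instruction or if it exceeds a bound established in its analysis. Our time bounds therefore hold for every run. They include computation as well as moves.

## 3 Using a Reset to Learn

Suppose for now that the robots can be returned to a fixed node $a$. A *query* is a pair $(u,v)$ of paths of equal length. Its answer is the sequence of observations made when Castor follows $u$ and Pollux follows $v$, both from $a$.

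Put $s=N^2$ and $H=2s+N$. The *layer* $U_t$ is a copy of the set $a\Sigma^t$. Queries reveal the layers and the edges between consecutive layers. They do not reveal whether nodes in different layers are the same node of $G$. The algorithm therefore looks for a repetition in the layers and glues them into a finite graph.

```
Learn-with-Reset:
  Rep[0] := {Λ}                     { one path for each node of a layer }
  for t := 1 to H
      Rep[t] := ∅
      for each u in Rep[t−1] and each label i
          query (ui, ui), and query (ui, v) for each v in Rep[t]
          if ui ends at a different node from every such v
              then add ui to Rep[t]
          record the edge with label i out of u, and the color of its head
  q := least positive integer such that y ≈ y' for some y in U[s], y' in U[s+q]
  for such y and y', define ψ(yu) := y'u for all u of length s
  map := layers 2s, ..., 2s+q, with each z in U[2s] glued to ψ(z)
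  return map and the node of U[2s] reached by the path 0^(2s)
```

**Theorem 4** *Learn-with-Reset runs in polynomial time and makes at most $Q=HNd(N+1)$ queries, each of length at most $H$. It returns a strongly connected map with at most $n$ nodes and a node $x'\approx a0^{2s}$. If $G$ is rigid, an isomorphism from the map to $G$ takes $x'$ to $a0^{2s}$.*

**Proof:** By induction, Rep$[t]$ contains exactly one path to each node of $a\Sigma^t$. This gives the bound on queries.

By Lemma 2, each layer with $t\ge s$ is a copy of a whole class. In particular, $U_s$ and $U_{s+p}$ are copies of the same class, so $q\le p\le N$. To test whether $y\approx y'$, compute the relations $\{(yu,y'u):|u|=j\}$ successively for $j=0,\dots,s$. They involve only layers up to $H$. By Lemma 3, $y\approx y'$ exactly when each relation is a one-to-one correspondence that preserves colors. The last relation is $\psi$.

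Let $\widehat G$ be the infinite graph formed by all layers $U_t$ with $t\ge2s$. By Lemma 2, every node of $U_t$ has the form $yu$ with $|u|=t-s$, and every node of $U_{t+q}$ has the form $y'u$ with $|u|=t-s$. Since $y\approx y'$, the rule $\Psi(yu)=y'u$ defines a bijection from $U_t$ to $U_{t+q}$. It preserves colors and labeled edges, and it equals $\psi$ on $U_{2s}$.

Define $\pi:\widehat G\to\mathit{map}$ on $U_t$ by applying $\Psi^{-1}$ exactly $\lfloor(t-2s)/q\rfloor$ times. Then $\pi$ preserves colors and labeled edges and is injective on each layer. Paths of equal length from one node end in one layer, so $\pi(z)\approx z$ for every $z$. In particular, $x'\approx a0^{2s}$.

Every node of $\widehat G$ reaches all nodes of all sufficiently late layers, and $\pi$ maps these layers onto *map*. Thus *map* is strongly connected. Its nodes are copies of $q\le p$ different classes, so there are at most $n$ of them.

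Now let $G$ be rigid, and regard $y,y'$ as nodes of $G$. Choose $w$ with $yw=y'w$. Then $y$ and $y'$ lie in the same class, so $q=p$. If $|u|\ge|w|+n^2$, Lemma 2 gives a path $w'$ with $|ww'|=|u|$ and $yww'=yu$. By equivalence,
$$y'u=y'ww'=yww'=yu .$$
So all sufficiently long paths merge $y$ and $y'$.

Suppose that a path of length $s\ge n^2$ failed to merge them. Some pair of nodes would then repeat along the two walks. Repeating the segment between the two occurrences would give arbitrarily long paths that fail to merge them, a contradiction. Therefore $\psi$ glues each node to another copy of itself, and *map* is $G$. □

If some label $r$ is known to be a loop at every node, as resting is in [BS95], the algorithm can choose $q=1$ and $y'=yr$. The map is then exact whether or not $G$ is rigid.

## 4 Route Tables

Fix a prime $\ell$ with $N^2<\ell\le2N^2$. Since $p\le N$, the numbers $\ell$ and $p$ are coprime.

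**Definition.** A set $W\subseteq\Sigma^\ell$ is a *route table* for $G$ if $xW=x\Sigma^\ell$ for every node $x$.

Every graph has a route table with at most $n^2$ paths. The table need not say where any of its paths leads. Given a route table $W$ with $|W|\le M$, the robots can perform two operations.

- **Scatter.** The robots choose $i$ uniformly from $\{0,\dots,N-1\}$ and $w$ uniformly from $W$. They follow $0^iw$ together.
- **Gather.** While the robots are apart, they perform a *round*, in which each follows its own uniformly random path from $W$.

**Lemma 5** *From any starting node, Scatter ends at each node with probability at least $1/(NM)$. Each round of Gather ends with the robots together with probability at least $1/M^2$.*

**Proof:** Fix a node $z$. Some choice of $i$ makes Scatter end in the class of $z$. For that choice, Lemma 2 and the definition of a route table give a path of $W$ that ends at $z$.

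For Gather, recall that the robots are in the same class $V_j$. Fix a node of $V_{j+\ell}$. Each robot independently reaches it with probability at least $1/M$. □

### 4.1 Using a Route Table to Learn

A *plan* $h$ is a pair of paths of equal length. Its *outcome* $\mathrm{out}(h,x)$ is the sequence of observations that both robots make after each step when they execute $h$ from $x$. The algorithm keeps a plan $h$ and a desired outcome $\sigma$. It treats an execution of $h$ with outcome $\sigma$ as a reset, and it lengthens $h$ whenever this leads to conflicting answers. Put
$$K=\Big\lceil NM\ln\frac{8N(NQ+1)}{\delta}\Big\rceil,\qquad J=\Big\lceil M^2\ln\frac{8K(NQ+1)}{\delta}\Big\rceil .$$
Each call to Gather is limited to $J$ rounds.

```
Learn-with-Table(W):
  h := empty plan;  σ := empty outcome
  run Learn-with-Reset, answering each query (u,v) as follows:
      perform a batch of K trials, each consisting of
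          Scatter;  execute h;  execute (u,v);  Gather
      keep only the trials in which h had outcome σ
      if they all gave the same answer to (u,v)
          then use that answer
          else choose one of the kept trials                  { refinement }
               h := all moves of that trial after Scatter
               σ := the outcome of those moves
               restart Learn-with-Reset
  repeat at most K times                                      { final batch }
      Scatter;  execute h
      if the outcome is σ
          then follow 0^(2s) together
               return the result of Learn-with-Reset
          else Gather
```

**Theorem 6** *Given a route table with at most $M$ paths, Learn-with-Table learns $G$ with probability at least $1-\delta/4$, in time polynomial in $N$, $d$, $M$ and $\log(1/\delta)$. If $G$ is rigid, the map is isomorphic to $G$.*

**Proof:** Assume first that every node is reached by Scatter in every full batch of $K$ trials, and that every call to Gather succeeds. Let
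$$S=\{x:\mathrm{out}(h,x)=\sigma\}.$$
Initially $S=V$. A refinement replaces $S$ by a subset. This subset contains the starting node of the chosen trial and omits the starting node of a kept trial with a different answer. Hence $S$ is never empty, and there are at most $n-1$ refinements.

Either $h$ is empty, or $\sigma$ ends with the robots together. Thus executing $h$ from a node of $S$ leaves both robots at one node. Call such a node an *anchor*. Every node of $S$ starts a trial in each full batch, so an answer passed to Learn-with-Reset is correct for every anchor.

Each run of Learn-with-Reset is therefore part of a true run from an anchor and makes at most $Q$ queries. The last run is a complete true run from every anchor. The final batch brings the robots to one of these anchors, and Theorem 4 shows that the output is correct.

Until one of our two assumptions fails, there are at most $NQ+1$ batches and at most $K(NQ+1)$ calls to Gather. Lemma 5 holds conditionally on any history. So the probability that an assumption fails is at most
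$$(NQ+1)\,N e^{-K/(NM)}+K(NQ+1)\,e^{-J/M^2}\le\delta/4 .$$
Each refinement adds at most $H+J\ell$ steps to $h$, which gives the time bound. □

## 5 Learning a Route Table

### 5.1 Separating Safely

Let $B$ be a nonempty set of paths of length $\ell$, which we call *blocks*. Let $T$ be a positive integer.

```
Excursion(B):
  choose τ uniformly from {0, ..., T−1}
  follow τ independent uniform blocks together      { now at the split node }
  repeat at most T − τ times
      each robot follows its own independent uniform block
      if the robots are together at the end of the block
          then return each robot's first block after the split,
               and the steps of that block after which they were together
  give up                                           { the robots are lost }
```

**Lemma 7** *For every graph with $n$ nodes, every starting node and every $B$, the robots are lost with probability at most $\sqrt{n/T}$.*

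**Proof:** Measure time in blocks. Let $P_t(y)$ be the probability that a walk of $t$ random blocks ends at $y$. Let $e_t(y)$ be the probability that two independent walks from $y$ are apart at all of the times $1,\dots,T-t$. The robots are lost with probability
$$\frac1T\sum_{t<T}\sum_yP_t(y)\,e_t(y).$$

Now consider two walks that are independent from the very beginning. The probability that their last meeting in $\{0,\dots,T\}$ occurs at time $t$ and node $y$ is $P_t(y)^2e_t(y)$. These events are disjoint, so
$$\sum_{t<T}\sum_yP_t(y)^2e_t(y)\le1 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{t,y}P_t(y)e_t(y)\le\Big(\sum_{t,y}P_t(y)^2e_t(y)\Big)^{1/2}\Big(\sum_{t,y}e_t(y)\Big)^{1/2}\le\sqrt{nT}.$$
Dividing by $T$ proves the lemma. □

The lemma does not require the walk to mix. Its mixing time may be exponentially larger than $T$. We need only two facts about where the robots split.

**Lemma 8** *Let $T\ge N$, and let $\nu$ be the distribution of the split node from a fixed starting node. Then*

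*(a) $\nu(V_i)\ge1/(2N)$ for every class $V_i$;*

*(b) $\nu(yw)\ge(\nu(y)-1/T)/|B|$ for every node $y$ and every $w\in B$.*

*Both inequalities also hold for any average of such distributions with the same $B$ and $T$.*

**Proof:** We have $\nu=\frac1T\sum_{t<T}P_t$. Since $\ell$ is coprime to $p$, the walk is in each class at least $\lfloor T/p\rfloor\ge T/(2N)$ of these times. This proves (a). For (b), sum the inequality $P_{t+1}(yw)\ge P_t(y)/|B|$ over $0\le t\le T-2$. Averaging preserves linear inequalities. □

### 5.2 Recognizing Useful Paths

For nonnegative weights $\mu$ on $V$ and paths $u,v$ of equal length, define
$$\Gamma_\mu(u,v)=\sum_{x:\,xu=xv}\mu(x).$$
For any real vector $\alpha$ indexed by a set of paths of that length,
$$\alpha^{\mathsf T}\Gamma_\mu\alpha=\sum_{x,z\in V}\mu(x)\Big(\sum_{u:\,xu=z}\alpha_u\Big)^2. \tag{1}$$
Write $\Gamma$ for the matrix in which all weights are 1. Write $A\preceq A'$ if $A'-A$ is positive semidefinite. By (1), $\Gamma$ has rank at most $n^2$, and $0\preceq\Gamma_\mu\preceq\Gamma$ for every probability distribution $\mu$.

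Let $A_L$ denote the principal submatrix of $A$ indexed by $L$. If $w\notin L$ and $A_{L\cup\{w\}}$ is positive definite, define
$$\mathrm{gap}(A,L,w)=\frac{\det A_{L\cup\{w\}}}{\det A_L}=\min\{\alpha^{\mathsf T}A_{L\cup\{w\}}\,\alpha:\ \alpha_w=1\}. \tag{2}$$
The second equality is the Schur complement formula. It shows that the gap is monotone with respect to $\preceq$.

We now fix the parameters. Let $M$ be the least positive integer such that, with $b=(d+1)\ell M$,
$$2^M>(1+8N^3bM)^{N^2}. \tag{3}$$
Then $M=O(N^2\log(Nd))$. Put
$$\lambda=\frac1{16N^2b},\qquad\gamma=\frac{\lambda}{2M},\qquad R=\Big\lceil\frac{2b^4}{\gamma^2}\ln\frac{8\ell Mb^2}{\delta}\Big\rceil,\qquad T=\Big\lceil N\Big(\frac{4\ell MR}{\delta}\Big)^2\Big\rceil .$$
In particular, $T\ge4N^2$.

The algorithm keeps a list $L_t$ of paths of length $t$ for each $t\le\ell$. For $t\ge1$, the *candidates* of length $t$ are the paths in $C_t=L_t\cup L_{t-1}\Sigma$. A candidate $u$ is padded to the block $\bar u=u0^{\ell-|u|}$, and $B$ is the set of all padded candidates.

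From $R$ excursions the robots compute a symmetric estimate $\widehat\Gamma$. Its diagonal entries are 1. For $u,v\in C_t$ with $u$ lexicographically before $v$, count the excursions in which

- Castor's first block after the split was $\bar u$,
- Pollux's first block after the split was $\bar v$, and
- the robots were together $t$ steps after the split.

Both $\widehat\Gamma(u,v)$ and $\widehat\Gamma(v,u)$ are $|B|^2/R$ times this count.

```
Find-Table:
  L[0] := {Λ};  L[t] := {0^t} for t = 1, ..., ℓ
  repeat                                                      { one stage }
      B := the set of all padded candidates
      run Excursion(B) R times, and compute the estimate
      A := the estimate plus λI
      if gap(A, L[t], w) ≥ 4λ for some t and some w in C[t] − L[t]
          then add one such w to L[t];  give up if |L[t]| = M
          else return L[ℓ]
```

There are at most $\ell M$ stages, and in each stage $|B|\le\sum_t|C_t|\le b$.

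### 5.3 Correctness and Running Time

Consider one stage. Let $\nu_j$ be the distribution of the split node of the $j$th excursion, conditioned on everything before that excursion. Let $\mu=\frac1R\sum_j\nu_j$. The distribution $\mu$ is itself random, it is unknown to the robots, and it changes from stage to stage.

**Definition.** A run of Find-Table is *good* if the robots are never lost and, in every stage, each entry of $\widehat\Gamma$ is within $\gamma$ of the corresponding entry of $\Gamma_\mu$.

**Lemma 9** *A run is good with probability at least $1-\delta/2$.*

**Proof:** For the analysis, imagine that lost robots are reunited at Castor's node and carry on. The imagined run agrees with the real one until the first loss. There are at most $\ell MR$ excursions. By Lemma 7, the probability of any loss is at most $\ell MR\sqrt{N/T}\le\delta/4$.

Condition on the history before a stage, and fix a pair $u,v$ of distinct candidates of equal length. Let $Z_j=|B|^2$ if the $j$th excursion is counted for this pair, and let $Z_j=0$ otherwise. The first blocks after the split are independent of the split node. Hence the conditional expectation of $Z_j$, given the earlier excursions, is $\Gamma_{\nu_j}(u,v)$.

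The variables $Z_j-\Gamma_{\nu_j}(u,v)$ are therefore martingale differences of absolute value at most $b^2$. Their average is $\widehat\Gamma(u,v)-\Gamma_\mu(u,v)$. Azuma's inequality [Azu67] gives
$$\Pr\big[\,|\widehat\Gamma(u,v)-\Gamma_\mu(u,v)|>\gamma\,\big]\le2e^{-R\gamma^2/(2b^4)}\le\frac{\delta}{4\ell Mb^2}.$$
The diagonal entries are exact. Summing over at most $b^2$ pairs in each of at most $\ell M$ stages contributes another $\delta/4$. □

Each gap involves a submatrix with at most $M$ rows. In a good run the error on that submatrix has operator norm at most $M\gamma=\lambda/2$. On every such submatrix, therefore,
$$\Gamma_\mu+\tfrac\lambda2I\ \preceq\ \widehat\Gamma+\lambda I\ \preceq\ \Gamma+2\lambda I. \tag{4}$$
In particular, all the gaps are defined. The right side of (4) is the same in every stage, so we can use it to measure progress.

**Lemma 10** *In a good run no list reaches size $M$. Hence Find-Table returns a set of fewer than $M$ paths.*

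**Proof:** For $t\ge1$, let $D_t=\det(I+\Gamma_{L_t}/(2\lambda))$. Initially $D_t=1+n/(2\lambda)\ge2$. When $w$ is added to $L_t$, (2) and (4) show that $D_t$ is multiplied by
$$\frac{\mathrm{gap}(\Gamma+2\lambda I,L_t,w)}{2\lambda}\ \ge\ \frac{\mathrm{gap}(\widehat\Gamma+\lambda I,L_t,w)}{2\lambda}\ \ge\ 2 .$$
Thus $D_t\ge2^{|L_t|}$ at all times.

Suppose that $|L_t|=M$. The matrix $\Gamma_{L_t}$ has at most $N^2$ nonzero eigenvalues. Each is at most the trace, which is $nM\le NM$. Hence
$$2^M\le D_t\le\Big(1+\frac{NM}{2\lambda}\Big)^{N^2}=(1+8N^3bM)^{N^2},$$
which contradicts (3). □

**Lemma 11** *In a good run the set returned is a route table.*

**Proof:** Let $\mu$ be the distribution for the last stage. Call a node $y$ *heavy* if $\mu(y)\ge4\lambda$.

We first show by induction on $t$ that $yL_t=y\Sigma^t$ for every heavy node $y$. This is clear for $t=0$. Suppose that it holds for $t-1$ and fails for $t$. Then some $w\in L_{t-1}\Sigma$ has $yw\notin yL_t$. Let $\alpha$ be any vector indexed by $L_t\cup\{w\}$ with $\alpha_w=1$. The term of (1) with $x=y$ and $z=yw$ equals $\mu(y)$. By (2) and (4),
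$$\mathrm{gap}(\widehat\Gamma+\lambda I,L_t,w)\ge\mu(y)\ge4\lambda .$$
So the algorithm would have added a path instead of returning.

It remains to show that every node is heavy. Let $z\in V_i$. By Lemma 8(a), the class $V_{i-\ell}$ contains a node $y$ with $\mu(y)\ge1/(2N^2)$. This node is heavy, so $yL_\ell=y\Sigma^\ell=V_i$ by Lemma 2. Thus $z=yw$ for some $w\in L_\ell\subseteq B$. By Lemma 8(b),
$$\mu(z)\ge\frac1b\Big(\frac1{2N^2}-\frac1T\Big)\ge\frac1{4N^2b}=4\lambda .$$
Therefore $zL_\ell=z\Sigma^\ell$ for every node $z$. □

**Theorem 12** *Find-Table takes at most $\ell^2MRT$ steps. With probability at least $1-\delta/2$, it ends with the robots together and returns a route table with fewer than $M$ paths.*

**Proof:** There are at most $\ell MR$ excursions, each of at most $\ell T$ steps. The rest follows from Lemmas 9–11. □

We can now give the whole algorithm.

```
Learn-in-Motion:
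  W := Find-Table
  repeat ⌈dNM ln(4dN/δ)⌉ times                                { the sweep }
      Scatter;  cross one uniformly random edge together
  return Learn-with-Table(W)
```

**Theorem 13** *Let two robots start together in a strongly connected graph $G$ of outdegree $d$. Suppose that they know a bound $N\ge n$ and that both must move at every step. Learn-in-Motion runs in time polynomial in $N$, $d$ and $1/\delta$. With probability at least $1-\delta$, it traverses every edge of $G$ and learns $G$ up to observational equivalence. If $G$ is rigid, the map it learns is isomorphic to $G$.*

**Proof:** Find-Table fails with probability at most $\delta/2$. Given a route table, Lemma 5 shows that each iteration of the sweep crosses any specified edge with probability at least $1/(dNM)$. Hence the sweep misses some edge with probability at most $\delta/4$. By Theorem 6, Learn-with-Table fails with probability at most $\delta/4$.

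All the parameters are polynomial in $N$, $d$ and $1/\delta$. The gaps are ratios of determinants of rational matrices of polynomial size, so they can be computed exactly in polynomial time. □

If the colors are the outputs of a finite automaton, the map predicts all its future outputs. Thus a strongly connected automaton with a known size bound can be learned from two copies that start in the same state and a signal that compares their states. No teacher, reset or pause is needed.

The theorem also applies to graphs that change with time.

**Corollary 14** *Suppose that the heads of the edges of a graph on $V$ depend on the time modulo an unknown period $P$. Form the time-expanded graph on $V\times\mathbb Z_P$, and suppose that the part reachable from the common starting position is strongly connected. Given $N\ge|V|P$, two robots can traverse every edge of this part and learn it up to observational equivalence, with the time and probability bounds of Theorem 13.*

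**Proof:** The robots always have the same time coordinate. They are therefore at the same node of $V$ exactly when they are at the same node of the time-expanded graph. Apply Theorem 13. □

## 6 Limitations

### 6.1 A Single Robot with Drifting Pebbles

A robot with a stationary pebble and a size bound can use the algorithm of [BF+02], which never needs to rest. Here we suppose instead that a pebble that is not being carried follows the edge labeled 0 at every step.

**Theorem 15** *For every $m\ge2$ there is a family of unlabeled, strongly connected, rigid graphs with $n=2m+1$ and $d=3$ that has the following property. Let one robot know $n$ and have any number of distinguishable drifting pebbles. On a uniformly random member of the family, it visits every node within $\tau$ steps with probability at most $\tau2^{-m}$. However long it runs, it learns the graph with probability at most $2^{-m}$.*

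By Theorem 13, two robots learn every graph in this family exactly, in polynomial time and with high probability.

**Proof:** For $c\in\{1,2\}^m$, take a starting node $o=f_0$ and two tracks $f_1,\dots,f_m$ and $g_1,\dots,g_m$. For $0\le i<m$, the label $c_{i+1}$ leads from $f_i$ to $f_{i+1}$, and the other nonzero label leads to $g_{i+1}$. For $1\le i<m$, both nonzero labels lead from $g_i$ to $g_{i+1}$. All remaining edges lead to $o$. The path 0 is synchronizing, so the graph is rigid.

After every step, all pebbles that are not being carried lie at $o$. Whether the robot is at $o$ depends on the labels it has chosen, but not on $c$. Its moves and its output are therefore independent of $c$. To visit $f_m$ it must choose the $m$ labels of $c$ consecutively, which gives the first bound.

A correct output node $x'$ satisfies $x'0\approx o$. This determines $c$, which is the only path in $\{1,2\}^m$ whose endpoint from $o$ is shared with no other path in that set. So an output is correct for at most one value of $c$. □

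### 6.2 Exploring Without a Good Size Bound

With no size bound, no team can know when it has finished. An unlabeled graph may begin with an arbitrarily long stretch in which all labels lead to the same next node. Until that stretch ends, it cannot be distinguished from a graph with one node.

One can still ask the robots to *visit* every node in time polynomial in $n$ when $N$ is much larger than $n$. This requires a larger team.

**Theorem 16** *Consider teams that start together and cannot stop, on strongly connected graphs with at most $N$ nodes.*

*(a) A team of $\lceil\log_2\log_2N\rceil+2$ robots can traverse every edge, with probability at least $1-\delta$, within a number of steps polynomial in $n$, $d$ and $1/\delta$.*

*(b) For every integer $c\ge1$ there is an $\varepsilon>0$ such that the following holds for all large $N$. For every algorithm with at most $\varepsilon\log\log N$ robots, there is an unlabeled graph with $d=2$ and $\log_2N\le n\le N$ on which the team visits every node within $n^c$ steps with probability at most $1/5$.*

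**Proof:** (a) The robots travel in a convoy that plays the part of Castor. In phase $j=0,1,\dots,\lceil\log_2\log_2N\rceil$, a new robot from the convoy plays Pollux. They run Find-Table and the sweep with the bound $N_j=2^{2^j}$, and afterwards that robot is ignored. On any graph, phase $j$ ends within a number of steps polynomial in $N_j$, $d$ and $1/\delta$. The first $j$ with $N_j\ge n$ has $N_j\le\max(2,n^2)$. That phase traverses every edge with probability at least $1-\delta$.

(b) Run the algorithm, with its $k$ robots, on the infinite binary tree directed away from the root. There two robots are together exactly when they have followed the same path. Call a step a *split* if two robots that are together take different labels. Every run has at most $k-1$ splits.

Let $t_0=\lceil\log_2N\rceil$ and $t_{j+1}=t_j^{6c}$. The number $m$ of indices $j$ with $t_j^6\le N$ is $\Theta(\log\log N)$, with constants depending on $c$. Choose $\varepsilon$ so that $k\le m/10$. For one of these indices, the probability of a split during steps $t_j+1,\dots,t_{j+1}$ is at most $1/10$. Put $t=t_j$. For large $N$ we have $k\le t$.

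Construct a random graph as follows.

- Layer 0 is the starting node, and layers $1,\dots,t$ have $t^4$ nodes each. Every edge out of layer $i<t$ leads to an independent uniform node of layer $i+1$.
- Each node of layer $t$ is the entrance to its own combination lock, which is a path of $t$ further nodes. The correct label advances along the lock, and the wrong label returns to that lock's entrance. All locks use one uniformly random combination in $\{0,1\}^t$.
- Both edges from the last node of each lock lead to the starting node.

Delete the nodes that cannot be reached from the start. The result is strongly connected and has $t\le n\le1+2t^5\le t^6\le N$ nodes.

Take the $k$ paths followed in the first $t^{6c}$ steps of the run on the tree, and trace them in this graph. They are independent of the graph. Consider three events.

1. There is a split during steps $t+1,\dots,t^{6c}$. This has probability at most $1/10$.
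2. Two different prefixes of the same length $i\le t$ end at the same node. At the first such collision two different edges have the same head, so this has probability at most $k^2t/t^4\le1/t$.
3. One of the paths contains the combination as a consecutive subword. This has probability at most $kt^{6c}2^{-t}$.

For large $N$ these probabilities sum to at most $1/5$. Suppose that none of the events occurs. Then robots that have followed different paths are apart during the first $t$ steps and afterwards remain in different locks. The observations are the same as on the tree, so the real run follows these same paths. No robot reaches the end of a lock within $t^{6c}\ge n^c$ steps. Averaging over the random graph gives a fixed graph on which the team succeeds with probability at most $1/5$. □

## 7 Conclusions and Open Problems

Given a common start and a size bound, two robots can learn everything observable about a strongly connected graph without any fixed point of reference. They need only compare their positions at the same instant, and they need not know how they will meet again.

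We have chosen the parameters to keep the proofs short, and the degree of the resulting polynomial in $N$ exceeds one hundred. Most of the time is spent making every excursion safe. A much faster algorithm might reserve long excursions for unfamiliar parts of the graph.

We do not know whether randomization is necessary, or whether the dependence on $1/\delta$ can be made logarithmic for two robots. A deterministic algorithm would have to choose its first separation so that no $N$-node graph can exploit it. This question appears to be related to the separating words problem.

It would also be interesting to allow random disturbances that affect both robots alike. The proof of Lemma 7 does not use the fact that the transitions are the same at every time. The construction of a route table, however, depends on being able to repeat a path.
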